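\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\title{Nearly Tight Complexity Bounds for Strongly Convex\\ Finite-Sum Optimization in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite sums in machine learning often have far more components than variables. Existing lower bounds for them either let the dimension $d$ exceed the number $n$ of components, or restrict the algorithm in a way that excludes the methods able to exploit a small dimension. We remove both conditions for strongly convex sums with average smooth components and condition number $\kappa$. For all $n$, $d$ and $\kappa$, every randomized method needs $\Omega(n+\min\{nd,\,n^{3/4}\sqrt{\kappa}\})$ component gradients, even on quadratics and at constant relative accuracy, where this bound is tight. For general components the bound is multiplied by $\log(1/\epsilon)$, up to a logarithmic factor that does not depend on $\epsilon$. Thus the better of KatyushaX and the center-of-gravity method with full gradients is nearly optimal in every dimension. The hard instances are Gaussian matrices conditioned on having a positive semidefinite sum.
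\end{abstract}

\section{INTRODUCTION}
Many learning tasks reduce to the finite-sum problem
\begin{equation}\label{obj}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
A method accesses the problem through the Incremental First-order Oracle (IFO) of \citet{AB15}, which maps a pair $(x,i)$ to $[f_i(x),\nabla f_i(x)]$. Its complexity is the number of queries it makes before it returns $\hat x$ with $F(\hat x)-\min F\le\epsilon$. We assume that $F$ is $\mu$-strongly convex and that $\{f_i\}_{i=1}^n$ is $L$-average smooth, and we write $\kappa=L/\mu$. The components need not be convex.

Two unrelated methods compete in this setting. KatyushaX \citep{AZ18} uses variance reduction and needs $O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ queries in any dimension. The center-of-gravity method \citep{NY83} ignores the sum structure and needs $O(nd\log(1/\epsilon))$ queries. One may hope to combine the two savings. \citet{DJLPY22}, for instance, beat $nd$ when each component is convex and depends on few coordinates.

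Known lower bounds do not exclude such a combination. \citet{ZG19} obtain the term $n^{3/4}\sqrt\kappa\log(1/\epsilon)$ for linear-span methods. \citet{ZSH20}, whose paper is our starting point, reach it by placing $n$ chains on disjoint sets of coordinates. Their dimension is proportional to the number of queries, and their proof concerns iterates supported on the coordinates discovered so far. \citet{HXZ24} reduce the dimension and also treat small $\kappa$, but for span methods with a fixed sampling distribution. Cutting-plane methods are outside all of these classes. Bounds for unrestricted randomized methods are known for convex components \citep{WS16} and for nonconvex objectives \citep{PTJ26}. They let the adversary choose a large dimension.

We therefore ask for the complexity of \eqref{obj}, over all randomized methods, when the dimension is given. The answer depends on $d$ and $\kappa$ through the quantity
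\begin{equation}\label{T}
T=\min\{d,\ n^{-1/4}\sqrt\kappa\}.
\end{equation}
Roughly speaking, each constant-factor gain in accuracy costs $1+T$ passes over the data.

\subsection{Two Cases to Study}
We consider (1) quadratic components and (2) general components.

\textbf{Case (1):} A quadratic problem is determined by $n(d+1)$ queries, so the main question is its cost at fixed accuracy. For $n=1$, \citet{BHSW20} prove a lower bound of $\min\{d,\sqrt\kappa\}$ up to logarithms, by showing that the least eigenvalue of a Wishart matrix remains unpredictable. We borrow this idea. Their proof relies on exact products with the Hessian of $F$, after which the unexplored part is again Wishart. That recursion is unavailable when $n$ matrices are explored along $n$ different subspaces. In large dimension, \citet{DEM26} prove the bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ for $n=1$.

\textbf{Case (2):} For general components, the cost can grow without limit as $\epsilon\to0$ while $d$ stays fixed. For $n=1$, the classical lower bound of \citet{NY83} is $\min\{d,\sqrt\kappa\}\log(1/\epsilon)$ divided by $\log\min\{d,\sqrt\kappa\}$. As in their fixed-dimension constructions, we hide a new hard problem near the solution of the previous one. The additional difficulty is to do so without letting a single component disclose exact information about the sum.

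Table~\ref{bounds} compares our bounds with the known upper bounds.

\begin{table}[t]
\centering
\caption{Bounds on the number of IFO queries in dimension $d$. Here $B$ bounds the initial distance to the minimizer, $T$ is defined in \eqref{T}, and $\ell=\log(2+T)+(\log n)/(1+T)$.}
\label{bounds}
\vspace{0.4em}
\renewcommand\arraystretch{1.6}
\begin{tabular}{|c|c|c|}
\hline
 & Quadratic components, $\epsilon/(\mu B^2)$ fixed & General components, $\epsilon\le \mu B^2/\kappa$\\
\hline
Lower bounds & \begin{tabular}{c}$\Omega(n+nT)$\\ Theorem \ref{res1}\end{tabular} & \begin{tabular}{c}$\Omega\big((n+nT)\,\ell^{-1}\log\frac{\mu B^2}{\epsilon}\big)$\\ Theorem \ref{res2}\end{tabular}\\
\hline
Upper bounds & \begin{tabular}{c}$O(n+nT)$\\ KatyushaX or interpolation\end{tabular} & \begin{tabular}{c}$O\big((n+nT)\log\frac{\mu B^2}{\epsilon}\big)$\\ KatyushaX or center of gravity\end{tabular}\\
\hline
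\end{tabular}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item For quadratics at fixed relative accuracy, we show that the complexity is $\Theta(n+\min\{nd,n^{3/4}\sqrt\kappa\})$ for all $n$, $d$ and $\kappa$. The method may choose its indices and its query points arbitrarily.
\item For general components, we determine the complexity at high accuracy up to the factor $\ell=O(\log(2nd))$. The dimension does not grow as $\epsilon\to0$.
\item The term $n^{3/4}\sqrt\kappa$ is already necessary in dimension $n^{-1/4}\sqrt\kappa$, which decreases with $n$. Below that dimension, full gradients are nearly optimal, so randomization and variance reduction bring almost no gain.
\item The analysis uses no chain structure. We condition Gaussian matrices on the convexity of their sum and apply log-concavity to the posterior law of the least eigenvalue.
\end{itemize}

\section{PRELIMINARIES}
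We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. All unspecified constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

\begin{definition}
A differentiable function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, and $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. A family $\{f_i\}_{i=1}^n$ is $L$-average smooth if $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$. It is \emph{admissible} if, in addition, $F$ is $\mu$-strongly convex and its minimizer satisfies $\|x^*\|\le B$.
\end{definition}

\begin{definition}
A \emph{method} chooses each query, and finally its output, as a measurable function of the \emph{transcript}, which consists of its random seed and the earlier answers. We denote by $K(\epsilon)$ the least $K$ such that some method with at most $K$ IFO queries achieves $F(\hat x)-F(x^*)\le\epsilon$ with probability at least $2/3$ on every admissible family on $\R^d$. For admissible quadratic families we write $K_{\rm quad}(\epsilon)$.
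\end{definition}

Our adversarial functions are assembled from the following normalized pieces.

\begin{definition}
Let $0<a\le1\le\Lambda$. An \emph{$(m,a,\Lambda)$-block} is a random family of quadratics $q_i(y)=\frac12\langle y,A_iy\rangle-\langle b_i,y\rangle$ on $\R^m$, $i\le n$, such that almost surely
\[
aI\preceq A:=\frac1n\sum_iA_i\preceq I,\qquad \|y^*\|\le\frac12,\qquad \frac1n\sum_i(\|A_i\|+\|b_i\|)^2\le\Lambda^2,
\]
where $y^*$ minimizes $q=\frac1n\sum_iq_i$. A query $(y,i)$ to the block returns $(A_iy,b_i)$, which determines $q_i(y)$ and $\nabla q_i(y)$.
\end{definition}

We equip the symmetric $m\times m$ matrices with the Frobenius inner product. A \emph{GOE matrix} $G$ is a centered Gaussian vector in this space with covariance $\frac1m{\rm Id}$. It satisfies $\E\|G\|_F^2=\frac{m+1}2$ and $\E\|G\|\le2$. Its eigenvalues have a density proportional to $\prod_{j<k}|\lambda_j-\lambda_k|\exp(-\frac m2\sum_j\lambda_j^2)$ \citep{AGZ10}.

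We use four standard facts. Let $X$ be a Gaussian vector with law $\gamma$ and covariance $\Sigma\preceq\frac1m{\rm Id}$, possibly singular. For $D$ in the range of $\Sigma$, put $|D|_\Sigma^2=\langle D,\Sigma^{+}D\rangle$.
\begin{enumerate}
\item[(F1)] If $\varphi$ is $1$-Lipschitz, then $\E e^{\theta(\varphi(X)-\E\varphi(X))}\le e^{\theta^2/(2m)}$ for all $\theta$. This remains true when $X$ is conditioned on a convex set \citep{Led01}. Hence the variance is at most $1/m$, and the maximum of $k$ such centered variables has mean at most $\sqrt{2(\log k)/m}$.
\item[(F2)] Every law $\nu$ satisfies $\KL(\nu\|\gamma)\ge\frac m2W_2^2(\nu,\gamma)$, where $W_2$ is the quadratic Wasserstein distance \citep{Tal96}.
\item[(F3)] If $\E X=0$ and $S=-S$, then $\Pb(X\in D+S)\ge e^{-|D|_\Sigma^2/2}\,\Pb(X\in S)$. This follows by shifting the density and using $\cosh\ge1$.
\item[(F4)] If $\mathcal C$ is a convex set of pairs $(x,t)$, then $t\mapsto\Pb((X,t)\in\mathcal C)$ is log-concave \citep{Pre73}.
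\end{enumerate}

\section{MAIN RESULTS}
We begin with quadratics. Note that $n(1+T)=n+\min\{nd,\ n^{3/4}\sqrt\kappa\}$.

\begin{theorem}\label{res1}
There is a constant $c>0$ such that for all $n,d\ge1$, $L\ge\mu>0$, $B>0$ and $0<\epsilon\le c\mu B^2$,
\[
K_{\rm quad}(\epsilon)\ \ge\ c\,\big(n+\min\{nd,\ n^{3/4}\sqrt\kappa\}\big).
\]
\end{theorem}

For convex $F$, KatyushaX reaches expected error $\epsilon$ with $O(n+n^{3/4}\sqrt{LB^2/\epsilon})$ queries \citep{AZ18}, and average smoothness suffices for this guarantee \citep{ZG19}. Also $K_{\rm quad}(\epsilon)\le n(d+1)$. So Theorem~\ref{res1} is tight up to a constant factor whenever $\epsilon/(\mu B^2)$ is fixed. In particular, for $\kappa\ge\sqrt n\,d^2$, a rough solution costs as much as reading all $n$ Hessians, up to a constant factor.

The second theorem gives the dependence on the accuracy.

\begin{theorem}\label{res2}
There are constants $c,\kappa_0>0$ such that for all $n,d\ge1$, $\kappa\ge\kappa_0$, $B>0$ and $0<\epsilon\le c\mu B^2$,
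\[
K(\epsilon)\ \ge\ c\,\big(n+\min\{nd,\ n^{3/4}\sqrt\kappa\}\big)\Big(1+\frac1\ell\log\frac{\mu B^2}{\epsilon}\Big),\qquad \ell=\log(2+T)+\frac{\log n}{1+T}.
\]
\end{theorem}

Restarted KatyushaX gives $K(\epsilon)=O((n+n^{3/4}\sqrt\kappa)\log\frac{\mu B^2}\epsilon)$. The center-of-gravity method on the ball of radius $B$ gives $K(\epsilon)=O(nd\log\frac{LB^2}{\epsilon})$. The better of these is within a factor $O(\ell)$ of Theorem~\ref{res2} if $d\ge n^{-1/4}\sqrt\kappa$, and in every dimension once $\epsilon\le\mu B^2/\kappa$. For $n=1$, the factor $\ell$ is the logarithm that appears in the bound of \citet{NY83}.

\textbf{Remark 1.} If $T\ge\log n$, the proofs give both theorems for the smaller class in which every $f_i$ is $L$-smooth. Also, taking $\mu=\epsilon/(cB^2)$ in Theorem~\ref{res1} gives the bound $\Omega(n+\min\{nd,n^{3/4}\sqrt{LB^2/\epsilon}\})$ for convex $F$ and $\epsilon\le cLB^2$. This bound is tight for quadratics.

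\textbf{Remark 2.} The factor $\ell$ cannot be dropped entirely. Suppose $2\kappa\le\sqrt n$, and run SVRG \citep{JZ13} with step $\eta=1/(L\sqrt n)$. Within an epoch, the mean squared distances to $x^*$ obey $e_{k+1}\le(1-\eta\mu)e_k+2\eta^2L^2e_0$, so $e_n\le3\kappa e_0/\sqrt n$. Hence for large $n$ and $\kappa_0\le\kappa\le n^{0.49}$, Theorem~\ref{res2} is tight up to a constant, and $K(\epsilon)=\Theta(n+\frac{n}{\log n}\log\frac{\mu B^2}\epsilon)$ in every dimension. This lies in the range $\kappa=O(\sqrt n)$ that \citet{ZSH20} left open.

\section{PROOFS OF MAIN RESULTS}
This section derives the theorems from five lemmas, which are proved in the Appendix.

\subsection{Proof of Theorem \ref{res1}}\label{sec:p1}
Let $G_1,\dots,G_n$ be independent $m\times m$ GOE matrices, and put
\[
H_i=\sqrt n\,G_i,\qquad H=\frac1n\sum_{i=1}^nH_i .
\]
Then $H$ is also a GOE matrix. Call this law $\Pb_0$. Our adversarial law is
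\begin{equation}\label{law}
\Pb=\Pb_0(\,\cdot\mid H\succeq0).
\end{equation}
The conditioning moves the mean of $H$ but leaves its second moment unchanged.

\begin{lemma}\label{lem:ens}
Let $m\ge2$. Under $\Pb$ we have $\E\|H\|_F^2=\frac{m+1}2$, $\E\|H\|\le7$, and $\E H=\alpha I$ with $\frac1{14}\le\alpha\le1$. Moreover, for every $t>0$,
\[
\E\|(H+tI)^{-1}\|_F^2\le m^2/t,\qquad \Pb(\lambda_{\min}(H)\le t)\le4m^2t .
\]
\end{lemma}

So $H$ has lost a constant fraction of its Gaussian variance. A small multiple of $m$ passes over the data cannot account for that loss, and hence the constraint $H\succeq0$ must still be active in the posterior. The next lemma makes this precise, and is the main step of the paper.

\begin{lemma}\label{lem:post}
There are constants $m_0\ge800$ and $c_1\in(0,1)$ with the following property. Let $m\ge m_0$, and let a method compute at most $nm/400$ adaptively chosen products $H_iy$. Then there is an event $\mathcal G$, determined by the transcript, with $\Pb(\mathcal G)\ge\frac1{800}$, on which
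\[
\Pb\big(\lambda_{\min}(H)<s/m^2\ \big|\ \text{transcript}\big)\ge c_1s\qquad\text{for all }s\in(0,1].
\]
\end{lemma}

An unexpectedly small eigenvalue makes the solution of a linear system unexpectedly long. This yields a hard block.

\begin{lemma}\label{lem:block}
There are constants $p_0,\delta_0\in(0,\frac12]$ such that for all $n\ge 1$ and $m\ge m_0$ there is an $(m,a,\Lambda)$-block with $1/a=O(m^2)$ and $\Lambda=O(\sqrt n)$ on which every method with at most $nm/400$ queries and output $\hat y$ has
\[
\Pb(\|\hat y-y^*\|>\delta_0)\ge p_0 .
\]
This block also satisfies $\max_i(\|A_i\|+\|b_i\|)=O\big(\sqrt n\,(1+\sqrt{(\log n)/m})\big)$.
\end{lemma}

Set $m=\lfloor c_2T\rfloor\le d$, where $c_2\le1$ is a small constant.

\emph{Suppose first that $m\ge m_0$.} Write $x=(x',x'')\in\R^m\times\R^{d-m}$, take the block of Lemma~\ref{lem:block}, and define
\[
f_i(x)=\frac{\mu B^2}{a}\,q_i(x'/B)+\frac\mu2\|x''\|^2 .
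\]
Then $F$ is $\mu$-strongly convex with minimizer $(By^*,0)$. The average smoothness constant is
\begin{equation}\label{smooth}
O(\mu\Lambda/a)=O(\mu\sqrt n\,m^2)=O(c_2^2L),
\end{equation}
so the family is admissible for small $c_2$. If $T\ge\log n$, the last claim of Lemma~\ref{lem:block} shows that each $f_i$ is $O(c_2^{3/2}L)$-smooth.

Let $\epsilon\le\delta_0^2\mu B^2/18$. By strong convexity, every $\epsilon$-suboptimal $\hat x$ has $\|\hat x'/B-y^*\|\le\delta_0/3$. Run an optimal method $r$ times independently. Among the $r$ points $\hat x'/B$, select one that is within $2\delta_0/3$ of more than half of them, if there is one. Whenever more than half of the runs succeed, such a point exists and is within $\delta_0$ of $y^*$. For a large enough constant $r$, this happens with probability greater than $1-p_0$. Each IFO query is simulated by one query to the block, so Lemma~\ref{lem:block} gives $rK_{\rm quad}(\epsilon)>nm/400$, as required.

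\emph{Suppose now that $m<m_0$.} Then $T=O(1)$, and it suffices to prove $K_{\rm quad}(\epsilon)\ge n/3$. Start from $f_i(x)=\frac\mu2\|x\|^2$ for all $i$. Subtract $\sigma n\mu Bx_1$ from one uniformly random component, where $\sigma$ is a uniform sign. Then $x^*=\sigma Be_1$, and no point is $\epsilon$-suboptimal for both signs. A method with fewer than $n/3$ queries meets the special component with probability less than $1/3$. If it does not meet it, its output is independent of $\sigma$. Its success probability is therefore less than $2/3$. \qed

\subsection{Proof of Theorem \ref{res2}}\label{sec:p2}
We place a fresh block in a small ball around the minimizer of the previous block. A method could enter this ball by a lucky query, so we need a stronger form of hardness. Call a block \emph{$(N,\delta,p)$-hard} if, for every method that makes at most $N$ queries and then names at most $N+1$ points, with probability at least $p$ all the named points are at distance more than $\delta$ from $y^*$.

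\begin{lemma}\label{lem:list}
(a) The block of Lemma~\ref{lem:block} is $(\lfloor nm/800\rfloor,\delta,p_0/2)$-hard for some $\delta\le\frac12$ with $\log\frac1\delta=O(\log m+\frac{\log n}m)$.
(b) There is a $(1,1,2)$-block that is $(n-1,\frac1{4n^2},\frac12)$-hard.
\end{lemma}

The next lemma inserts a block into a quadratic family. The inserted data enter the $i$-th function only through $q_i$, so one IFO query reveals no more than one query to the block.

\begin{lemma}\label{lem:patch}
Let $\{q_i\}$ be a realization of an $(m,a,\Lambda)$-block. Let $A_1',\dots,A_n'$ be symmetric matrices whose mean satisfies $aI\preceq A'\preceq I$. There are a radius $R=O(1/a)$ with $R\ge3$ that depends only on $a$, and functions $\chi,\psi$ on $\R^m$ that depend only on $a$ and $A'$, such that
\begin{equation}\label{patch}
g_i(y)=\psi(y)+\chi(y)\,q_i(y)+\tfrac12(1-\chi(y))\,\langle y,(A_i'-A')y\rangle
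\end{equation}
has the following properties.
\begin{enumerate}
\item[(i)] $g_i(y)=\frac12\langle y,A_i'y\rangle$ for $\|y\|\ge R$, and $g_i-q_i$ is constant on $\|y\|\le1$.
\item[(ii)] $\frac1n\sum_ig_i$ is $\frac a8$-strongly convex.
\item[(iii)] $g_i$ is $O(1+\|A_i'\|+\|A_i\|+\|b_i\|)$-smooth.
\end{enumerate}
\end{lemma}

Again let $m=\lfloor c_2T\rfloor$ for a small constant $c_2$. If $m\ge m_0$, we use the block of Lemma~\ref{lem:list}(a). Otherwise $T=O(1)$, and we reset $m=1$ and use the block of Lemma~\ref{lem:list}(b). Let $(N,\delta,p)$ be the hardness parameters of the chosen block, and put $\rho=\delta/(2R)$. In both cases,
\begin{equation}\label{param}
N+1=\Omega(n(1+T)),\qquad p=\Omega(1),\qquad \log(1/\rho)=O(\ell).
\end{equation}
Let
\[
J=\Big\lfloor\frac{\log(\mu B^2/(2\epsilon))}{2\log(1/\rho)}\Big\rfloor .
\]
If $pJ<1$, then $\log(\mu B^2/\epsilon)=O(\ell)$ and Theorem~\ref{res1} already gives the result. So we assume $pJ\ge1$.

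\paragraph{The adversarial functions.}
Draw $J$ independent copies of the block, with Hessians $A_i^j$ and minimizers $y_j^*$. Put
\[
r_j=B\rho^{j-1},\qquad z_1=0,\qquad z_{j+1}=z_j+r_jy_j^* .
\]
Start from $f_i^0(x)=\frac12\|x\|^2$ on $\R^m$ and $A_i^0=I$. For $j\ge1$, let $g_i^j$ be the function \eqref{patch} for the $j$-th block, with $A_i'=A_i^{j-1}$. Let $P_j$ be the closed ball with center $z_j$ and radius $Rr_j$. Define $f_i^j=f_i^{j-1}$ outside $P_j$, and on $P_j$ set
\begin{equation}\label{rec}
f_i^j(x)=f_i^{j-1}(z_j)+\langle\nabla f_i^{j-1}(z_j),x-z_j\rangle+r_j^2\,g_i^j\Big(\frac{x-z_j}{r_j}\Big).
\end{equation}

We claim that $f_i^{j-1}$ is quadratic on $P_j$ with Hessian $A_i^{j-1}$, and that $\sum_i\nabla f_i^{j-1}(z_j)=0$. This is clear for $j=1$. Assume it for $j$. By (i), the two definitions of $f_i^j$ join in a $C^1$ way. Also by (i), on the ball $\|x-z_j\|\le r_j$ the function $f_i^j$ is quadratic with Hessian $A_i^j$, and the mean of these functions is stationary at $z_{j+1}$. This ball contains $P_{j+1}$, because $\|y_j^*\|\le\frac12$ and $Rr_{j+1}=\delta r_j/2$. The claim follows by induction.

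At almost every point, the Hessians of the $f_i^J$ either all equal $I$, or equal those of the $g_i^j$ at the rescaled point, for a single value of $j$. By (ii), the mean of the $f_i^J$ is $\frac a8$-strongly convex. By (iii), $\frac1n\sum_i\|\nabla^2f_i^J\|^2=O(\Lambda^2)$ almost everywhere. Integrating along almost every segment and using the continuity of the gradients, we see that the family is $O(\Lambda)$-average smooth. Its minimizer is $z_{J+1}$, and $\|z_{J+1}\|\le\frac12\sum_jr_j\le B$.

The final instance on $\R^d$ is
\[
f_i(x)=\frac{8\mu}af_i^J(x')+\frac\mu2\|x''\|^2 .
\]
It is admissible by \eqref{smooth} for block (a), and because $\kappa\ge\kappa_0$ for block (b). If $T\ge\log n$, then (iii) makes each $f_i$ $L$-smooth, as in Section~\ref{sec:p1}. The coordinates $x''$ carry no information, and we ignore them from now on.

\paragraph{Counting queries.}
Take an optimal method with $K=K(\epsilon)$ queries at points $x_1,\dots,x_K$, and call its output $x_{K+1}$. Let $D_j$ be the closed ball with center $z_{j+1}$ and radius $\delta r_j$. Then $D_j\subset P_j$, and $P_{j+1}$ lies in the interior of $D_j$. Put $\tau_0=1$ and
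\[
\tau_j=\min\{k\le K+1:\ x_k\in D_j\},\qquad\min\emptyset=\infty .
\]
These times are nondecreasing in $j$. Near every point outside $D_j$ we have $f_i^J=f_i^j$. Hence, up to and including the choice of $x_{\tau_j}$, the run coincides with the run on $\{f_i^j\}$. In particular, $\tau_j$ is determined by the seed and the first $j$ blocks.

Let $I_j$ be the indicator of the event $\tau_j\ge\tau_{j-1}+N+1$, with $I_j=1$ if $\tau_{j-1}=\infty$. Fix the seed and the first $j-1$ blocks, and suppose $\tau_{j-1}<\infty$. The run up to the choice of $x_{\tau_{j-1}}$ is then fixed. Continue it on $\{f_i^j\}$ for $N$ queries, or until it ends. By \eqref{patch} and \eqref{rec}, each answer can be computed from one query to block $j$. By hardness, with probability at least $p$ none of the points $x_{\tau_{j-1}},\dots,x_{\tau_{j-1}+N}$ lies in $D_j$, and then $I_j=1$. Therefore $\sum_jI_j$ stochastically dominates a binomial variable with parameters $J$ and $p$, and
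\[
\Pb\Big(\sum_jI_j\ge\lfloor pJ\rfloor\Big)\ge\frac12 .
\]

On the other hand, an $\epsilon$-suboptimal output is within $\sqrt{2\epsilon/\mu}\le B\rho^J\le\delta r_J$ of $z_{J+1}$. So with probability at least $2/3$ we have $\tau_J\le K+1$, which implies $(N+1)\sum_jI_j\le K$. The two events intersect. Hence $K\ge(N+1)\lfloor pJ\rfloor$, and \eqref{param} completes the proof. \qed

\section{CONCLUSION}
We have characterized the IFO complexity of strongly convex, average smooth finite sums in every dimension and for all randomized methods. The characterization is exact up to constants for quadratics at fixed relative accuracy, and holds up to the factor $\ell$ for general components at high accuracy. The best known method changes at $d\approx n^{-1/4}\sqrt\kappa$, and no combination of variance reduction with cutting planes does substantially better on either side. Two limitations remain. We do not know whether the term $\log(2+T)$ in $\ell$ is necessary. Also, our components are nonconvex, so the bounds do not apply when each $f_i$ is required to be convex.

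\newpage
\appendix
\part*{Appendix}

\section{Proof of Lemmas in Section \ref{sec:p1}}

\subsection{Proof of Lemma \ref{lem:ens}}
Under $\Pb_0$, the norm $\|H\|_F$ is independent of $H/\|H\|_F$, and the event $H\succeq0$ depends only on the latter. So $\|H\|_F$ has the same law under $\Pb$ and $\Pb_0$. This gives $\E\|H\|_F^2=\frac{m+1}2$ and, by (F1),
\[
(\E\|H\|_F)^2\ge\frac{m+1}2-\frac1m\ge\frac m2 .
\]
Orthogonal invariance gives $\E H=\alpha I$ with $\alpha\ge0$. Since $\alpha^2m\le\E\|H\|_F^2$, we have $\alpha\le1$.

Take a $\frac14$-net of the unit sphere with at most $9^m$ points. Then $\|H\|\le2\max_x\langle x,Hx\rangle$, with the maximum over the net. So (F1) yields $\E\|H\|\le2(1+\sqrt{2\log9})\le7$. As $\|H\|_F^2\le\|H\|\tr H$, the Cauchy--Schwarz inequality gives
\[
\frac m2\le(\E\|H\|_F)^2\le\E\|H\|\cdot\E\tr H\le7\alpha m .
\]
Hence $\alpha\ge\frac1{14}$.

Under $\Pb$, the ordered eigenvalues have the GOE density restricted to $0<\lambda_1<\dots<\lambda_m$. Integrate by parts against the vector field $(\varphi(\lambda_j))_{j\le m}$, where $\varphi(\lambda)=\lambda/(\lambda+t)$. There are no boundary terms, because $\varphi(0)=0$ and the density vanishes when two eigenvalues coincide. We obtain
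\[
\E\Big[\sum_j\varphi'(\lambda_j)+\sum_{j<k}\frac{\varphi(\lambda_j)-\varphi(\lambda_k)}{\lambda_j-\lambda_k}\Big]=m\,\E\sum_j\lambda_j\varphi(\lambda_j)\le m\,\E\tr H\le m^2 .
\]
The divided differences are nonnegative, and $\sum_j\varphi'(\lambda_j)=t\|(H+tI)^{-1}\|_F^2$. This proves the first displayed inequality of the lemma. The second follows by Markov's inequality, since $\lambda_{\min}(H)\le t$ implies $\|(H+tI)^{-1}\|_F^2\ge1/(4t^2)$. \qed

\subsection{Proof of Lemma \ref{lem:post}}
\emph{Step 1: the posterior.} A product $H_iy$ reveals at most $m$ linear functionals of $G_i$. At the end of the run, the method knows $\Pi_iG_i$ for each $i$. Here $\Pi_i$ is an orthogonal projection on the space of symmetric matrices, it is determined by the transcript, and $\sum_i\operatorname{rank}\Pi_i\le nm^2/400$.

Orthogonal parts of an isotropic Gaussian vector are independent, and each query is a function of the earlier transcript. By induction on the queries, under $\Pb_0$ and given the transcript, the matrices $({\rm Id}-\Pi_i)G_i$ are independent centered Gaussians with covariances $\frac1m({\rm Id}-\Pi_i)$. So the $\Pb_0$-posterior $\nu_0$ of $H$ is the law of $M+U$, where $M$ is known and $U$ is a centered Gaussian with covariance
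\[
\Sigma=\frac1{nm}\sum_i({\rm Id}-\Pi_i)\preceq\frac1m{\rm Id},\qquad \frac{m+1}2-\frac m{400}\le\tr\Sigma\le m .
\]
By \eqref{law}, the $\Pb$-posterior $\nu$ of $H$ is $\nu_0$ conditioned on $H\succeq0$. Let $\bar H\succeq0$ and $\Sigma'$ be the mean and covariance of $\nu$.

\emph{Step 2: a variance deficit.} Put $Z=\tr\Sigma-\tr\Sigma'$. By the law of total variance and Lemma~\ref{lem:ens},
\[
\E\tr\Sigma'\le\E\|H-\alpha I\|_F^2=\frac{m+1}2-\alpha^2m\le\frac{m+1}2-\frac m{196}.
\]
Thus $\E Z\ge m/400$. Since $Z\le m$, the event $\mathcal G=\{Z\ge m/800\}$ has probability at least $1/800$.

Fix a transcript in $\mathcal G$, and let $\nu_1$ be the law of $\bar H+U$. The laws $\nu$ and $\nu_1$ have the same mean, so the triangle inequality in $L^2$ gives
\[
W_2(\nu,\nu_1)\ge\sqrt{\tr\Sigma}-\sqrt{\tr\Sigma'}\ge\frac Z{2\sqrt m}.
\]
By (F2), $\KL(\nu\|\nu_1)\ge Z^2/8$.

\emph{Step 3: log-concavity.} Let $\Phi(t)=\nu_0\{X:X\succeq tI\}$. Let $D=\bar H-M$, which lies in the range of $\Sigma$. The function $\log(d\nu_1/d\nu_0)$ is affine, and its value at $\bar H$ is $\frac12|D|_\Sigma^2$. Therefore
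\[
-\log\Phi(0)=\KL(\nu\|\nu_0)=\KL(\nu\|\nu_1)+\tfrac12|D|_\Sigma^2\ge\frac{Z^2}8+\tfrac12|D|_\Sigma^2 .
\]
Adding a suitable independent centered Gaussian to $U$ produces a GOE matrix. By Jensen's inequality $\|U\|$ has mean at most $2$, and so $\|U\|\le4$ with probability at least $\frac12$. Since $\bar H\succeq0$, fact (F3) gives
\[
\Phi(-4)\ge\nu_0\{X:\|X-\bar H\|\le4\}\ge\tfrac12e^{-|D|_\Sigma^2/2}.
\]
The terms in $D$ cancel when we combine the last two displays. For $m\ge m_0:=3000$ we get
\[
\log\Phi(-4)-\log\Phi(0)\ge\frac{Z^2}8-\log2\ge10^{-7}m^2 .
\]
By (F4), $\log\Phi$ is concave. Hence $\Phi(t)/\Phi(0)\le\exp(-10^{-7}m^2t/4)$ for all $t>0$. For $t=s/m^2$ with $s\le1$, this gives
\[
\nu\{\lambda_{\min}<t\}=1-\frac{\Phi(t)}{\Phi(0)}\ge10^{-8}s .
\]
So we may take $c_1=10^{-8}$. \qed

\subsection{Proof of Lemma \ref{lem:block}}
Fix a constant $s\in(0,1]$ with $\sqrt s\le\frac1{3200}$ and $32s^{1/4}\le\frac{c_1}{3200}$. Let $(H_i)$ have the law \eqref{law}, and let $b\sim N(0,I_m)$ be independent of it. Put
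\[
t=s/m^2,\qquad w=(H+tI)^{-1}b,\qquad r_0=m^2s^{-3/4},\qquad p_1=c_1s/3200 .
\]
We give $b$ to the method as part of its seed. We claim that every output $\hat w$ based on at most $nm/400$ products satisfies
\begin{equation}\label{fail}
\Pb(\|\hat w-w\|>r_0)\ge p_1 .
\end{equation}

Suppose not. By Lemma~\ref{lem:ens}, $\E\|w\|^2\le m^4/s$, so $\Pb(\|w\|>r_0)\le\sqrt s$. The event $\mathcal G'=\mathcal G\cap\{\|\hat w\|\le2r_0\}$ is determined by the transcript, and
\[
\Pb(\mathcal G')\ge\frac1{800}-p_1-\sqrt s\ge\frac1{1600}.
\]
By Lemma~\ref{lem:post}, $\Pb(\mathcal G'\cap\{\lambda_{\min}(H)<t\})\ge2p_1$.

Let $u$ be a unit eigenvector for $\lambda_{\min}(H)$. Then $\langle u,b\rangle$ is standard normal and independent of $H$. Lemma~\ref{lem:ens} gives
\[
\Pb\big(\lambda_{\min}(H)<t,\ |\langle u,b\rangle|<8s^{1/4}\big)\le4s\cdot8s^{1/4}\le p_1 .
\]
So with probability at least $p_1$ we have both $\|\hat w\|\le2r_0$ and $\|w\|\ge8s^{1/4}/(2t)=4r_0$. This contradicts our supposition and proves \eqref{fail}.

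It remains to normalize. Under $\Pb_0$, the family $(H_i-H)_{i\le n}$ is independent of $H$, and each member is distributed as $\sqrt{n-1}$ times a GOE matrix. Its law is therefore the same under $\Pb$. By (F1),
\[
\E\|H_i-H\|^2\le5n,\qquad \E\max_i\|H_i-H\|\le\sqrt n\,\big(2+\sqrt{2(\log n)/m}\big).
\]
By Markov's inequality, there is a constant $C\ge1$ such that the event $\mathcal E$ on which
\[
\|H\|\le C,\quad \|w\|\le Cr_0,\quad \frac1n\sum_i\|H_i\|^2\le C^2n,\quad \max_i\|H_i\|\le C\sqrt n\,\Big(1+\sqrt{\tfrac{\log n}m}\Big)
\]
has probability at least $1-p_1/2$. Condition on $\mathcal E$, and set
\[
A_i=\frac{H_i+tI}{C+1},\qquad b_i=\frac{b}{2C(C+1)r_0},\qquad a=\frac t{C+1}.
\]
Then $aI\preceq A\preceq I$, the minimizer $y^*=w/(2Cr_0)$ has norm at most $\frac12$, and $\|b_i\|=\|Ay^*\|\le\frac12$. So this is a block with the stated parameters. A query to it can be answered from $b$ and one product $H_iy$. The event in \eqref{fail} intersects $\mathcal E$ with probability at least $p_1/2$. The lemma follows with $p_0=p_1/2$ and $\delta_0=1/(2C)$. \qed

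\section{Proof of Lemmas in Section \ref{sec:p2}}

\subsection{Proof of Lemma \ref{lem:list}}
(a) Let $N=\lfloor nm/800\rfloor$ and $k=\lfloor m/800\rfloor\ge1$. Put
\[
v=\sqrt{8/p_0},\qquad \theta=\frac12\Big(\frac{p_0}{8(N+1)}\Big)^{1/k},\qquad \delta=\frac{a\delta_0\theta}v .
\]
Then $\delta\le\frac12$, and $\log\frac1\delta$ has the stated order. Suppose that some method with at most $N$ queries names at most $N+1$ points, and that with probability greater than $1-p_0/2$ one of them is within $\delta$ of $y^*$. We show how to select a good point from this list.

Draw an independent $k\times m$ matrix $\Gamma$ of standard normal entries, and query every component at every row of $\Gamma$. The total number of queries is at most $N+nk\le nm/400$. We now know $\Gamma A$ and $Ay^*=\frac1n\sum_ib_i$. So we can compute $S(y)=\|\Gamma A(y-y^*)\|$ for every $y$. Output the named point with the least value of $S$.

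Given the block and the list, $S(y)$ is distributed as $\|A(y-y^*)\|\,\xi$, where $\xi^2$ is chi-squared with $k$ degrees of freedom. Markov's inequality and the Chernoff bound give
\[
\Pb(\xi>v\sqrt k)\le v^{-2},\qquad \Pb(\xi\le\theta\sqrt k)\le(2\theta)^k .
\]
So a fixed point within $\delta$ of $y^*$ has $S\le\delta v\sqrt k$, except with probability $p_0/8$. All named points farther than $\delta_0$ from $y^*$ have $S>a\delta_0\theta\sqrt k=\delta v\sqrt k$, except with probability $(N+1)(2\theta)^k=p_0/8$. The output is therefore within $\delta_0$ of $y^*$ with probability greater than $1-p_0$. This contradicts Lemma~\ref{lem:block}.

(b) Take $A_i=1$, and let the $b_i$ be independent and uniform on $[-\frac12,\frac12]$. Then $y^*=\frac1n\sum_ib_i$. After at most $n-1$ queries some $b_i$ is unseen, so the posterior density of $y^*$ is at most $n$. Hence $n$ intervals of length $2\delta=1/(2n^2)$ contain $y^*$ with probability at most $\frac12$. \qed

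\subsection{Proof of Lemma \ref{lem:patch}}
All functions below have locally Lipschitz gradients, so it suffices to bound their Hessians almost everywhere.

Let $\chi$ be a smooth radial function with a fixed profile, equal to $1$ on $\|y\|\le2$ and to $0$ on $\|y\|\ge3$. By the product rule, there is a constant $C_0$, independent of $m$, such that
\begin{equation}\label{cut}
\Big\|\nabla^2\Big[\chi(y)\big(\tfrac12\langle y,Xy\rangle-\langle\beta,y\rangle\big)\Big]\Big\|\le C_0(\|X\|+\|\beta\|)
\end{equation}
for every symmetric matrix $X$ and vector $\beta$. Put $C_1=2C_0+1$ and $\Delta=32C_1^2/a$. Define
\[
\zeta(s)=\begin{cases}0,&s\le0,\\ s^2,&0\le s\le2,\\ 4s-4,&s\ge2,\end{cases}
\qquad
\omega(s)=\begin{cases}2\Delta,&s\le\Delta,\\ 2\Delta+\frac{(s-\Delta)^2}{4\Delta},&\Delta\le s\le3\Delta,\\ s,&s\ge3\Delta,\end{cases}
\]
and
\[
h(y)=C_1\zeta(\|y\|-1)+\frac a8(\|y\|-1)_+^2,\qquad Q(y)=\frac12\langle y,A'y\rangle,\qquad \psi=h+\omega(Q-h).
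\]

The function $h$ is nonnegative, convex and $O(1)$-smooth, and it vanishes on $\|y\|\le1$. The Hessian of $(\|y\|-1)^2$ is at least $I$ when $\|y\|\ge2$. Hence $\nabla^2h\succeq C_1I$ for $2\le\|y\|\le3$, and $\nabla^2h\succeq\frac a8I$ for $\|y\|\ge2$. Moreover,
\begin{equation}\label{hQ}
h(y)\le4C_1\|y\|+\frac a8\|y\|^2\le\Delta+\frac a4\|y\|^2\le\Delta+\frac12Q(y).
\end{equation}

\emph{Property (i).} Let $R=23C_1/a$. If $\|y\|\ge R$, then $Q\ge8\Delta$. So $Q-h\ge3\Delta$ by \eqref{hQ}, and $\psi=Q$. Since $\chi=0$ there, we get $g_i=\frac12\langle y,A_i'y\rangle$. If $\|y\|\le3$, then $Q-h\le\frac92\le\Delta$, so $\psi=h+2\Delta$. In particular, $g_i=q_i+2\Delta$ on $\|y\|\le1$.

\emph{Property (ii).} The mean of the $g_i$ is $\psi+\chi q$. With $\omega'\in[0,1]$ and $\omega''\ge0$ evaluated at $Q-h$, we have
\begin{equation}\label{hess}
\nabla^2\psi=\omega'A'+(1-\omega')\nabla^2h+\omega''\,(\nabla Q-\nabla h)(\nabla Q-\nabla h)^\top .
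\end{equation}
For $\|y\|<2$, the Hessian of the mean is $\nabla^2h+A\succeq aI$. For $2<\|y\|<3$, it is at least $(C_1-2C_0)I=I$, by \eqref{cut} and the bounds $\|A\|\le1$ and $\|Ay^*\|\le\frac12$. For $\|y\|>3$, it equals $\nabla^2\psi$, which is at least $\frac a8I$ by \eqref{hess}.

\emph{Property (iii).} The last term of \eqref{hess} vanishes unless $Q-h\le3\Delta$. In that case \eqref{hQ} gives $Q\le8\Delta$ and $h\le5\Delta$. A nonnegative $O(1)$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2=O(\phi)$, so $\|\nabla Q-\nabla h\|^2=O(\Delta)$ there. Since $\omega''\le1/(2\Delta)$, the function $\psi$ is $O(1)$-smooth. Applying \eqref{cut} to the other two terms of \eqref{patch} proves (iii). \qed

\end{document}
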